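# Spectral Snapshots: The Complexity of Variance Reduction for Least Squares with a Non-Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced methods find an $\varepsilon$-stationary point of a smooth non-convex sum of $n$ functions with $O(n+\sqrt n\,K)$ component gradients, where $K=L\Delta/\varepsilon^2$. This is optimal when the components are black boxes. We show that it is polynomially suboptimal for least squares with a non-convex regularizer. A method whose snapshot stores a low-rank part of the Hessian needs only $O(n+(nK)^{2/3}+K)$ vector operations, with no assumption on the spectrum of the data. With $k$ stored vectors it makes $O(1+K/\sqrt{nk})$ passes. We prove that both bounds are optimal in sufficiently high dimension, up to factors depending on the word length and $\log d$. The first lower bound covers every adaptive randomized program built from inner products, coordinatewise operations and gradients of the regularizer. The second allows arbitrary computation with bounded storage and any data-independent sampling order.

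## 1 Introduction

We study the composite problem

$$
\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n\Big[\frac{\sigma_i}{2}(a_i^Tx)^2-b_i\,a_i^Tx\Big],\tag{1}
$$

where $\|a_i\|\le1$, $|\sigma_i|\le 1$, and the regularizer $g$ may be non-convex. For $\sigma_i=1$ this is least squares with, for example, a sparsity constraint, a rank constraint or a learned prior. For $\sigma_i=-1$ and $b_i=0$ it includes leading eigenvector computation and sparse PCA.

The goal is a point with a (sub)gradient of norm at most $\varepsilon$, given that $F(x_0)-\inf F\le\Delta$. We have normalized the smoothness constant $L$ of the components to one, so $K=\Delta/\varepsilon^2$. We assume $K\geq1$.

### 1.1 Variance Reduction

Gradient descent uses $O(nK)$ component gradients. SVRG [2] reduces this to $O(n+n^{2/3}K)$ for non-convex sums [3]. The recursive estimator of SARAH [4] gives $O(n+\sqrt nK)$ [5], [6], also for non-smooth non-convex regularizers [7]. Peng, Tang and Jia [8] proved that this rate is optimal for randomized algorithms when each component is a smooth black box.

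### 1.2 Operations, Passes and Storage

Shang et al. [1] argue for their method VR-SGD by three practical measures: the work per iteration, the number of effective passes, and the storage. Their convex and non-convex experiments all use linear models with normalized rows.

Oracle lower bounds do not settle these measures for Problem (1). One component gradient reveals a row, so $O(n)$ calls determine $f$. This leaves two questions. How many operations on $d$-dimensional vectors does the problem require? How many passes can be saved by storing more than the $O(1)$ vectors of SVRG?

### 1.3 Our Contributions

- We give a method that uses $O(n+(nK)^{2/3}+K)$ vector operations. It improves on $n+\sqrt nK$ as soon as $K\gg\sqrt n$, that is, whenever the earlier bound exceeds a constant number of passes. The gain reaches $\sqrt n$ at $K=n^2$.
- We prove that, for $\sqrt n\lesssim K\le n^2$ and $d$ large enough, $\Omega\big((nK)^{2/3}/(B+\log d)\big)$ operations are necessary with $B$-bit words. No linear-span, sampling or storage restriction is imposed.
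- We determine the trade-off between storage and passes. With $O(k)$ vectors, $O(1+K/\sqrt{nk})$ passes suffice. With $kd$ bits, this many are necessary in the range of Theorem 4.

**Table 1.** Costs for Problem (1), omitting constants.

| Method | Vector operations | Passes | Stored vectors |
|---|---|---|---|
| Gradient descent | $nK$ | $K$ | $1$ |
| SVRG [3] | $n+n^{2/3}K$ | $1+K/n^{1/3}$ | $1$ |
| SPIDER, PAGE [5]–[7] | $n+\sqrt nK$ | $1+K/\sqrt n$ | $1$ |
| This paper, rank $k$ | $nk+\sqrt{n/k}\,K$ | $1+K/\sqrt{nk}$ | $k$ |
| Best $k$, for $\sqrt n\le K\le n^2$ | $(nK)^{2/3}$ | $(K^2/n)^{1/3}$ | $(K^2/n)^{1/3}$ |

As is customary, the upper bounds count exact arithmetic operations, and we do not analyze rounding. The lower bounds count bits and treat $g$ as a black box.

## 2 Preliminary and Related Work

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\partial F$ for the Fréchet subdifferential. The letters $c,C$ denote positive absolute constants. A *vector operation* is an inner product, a linear combination of two vectors, or an oracle call for $g$. A *pass* is $n$ row reads.

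### 2.1 Basic Assumptions

One of the following two assumptions holds throughout.

**Assumption 1 (Smooth regularizer).** $\nabla g$ is $1$-Lipschitz, and an oracle returns $g(x)$ and $\nabla g(x)$.

**Assumption 2 (General regularizer).** $g$ is proper and lower semicontinuous. For $\eta=1/12$, an oracle returns a minimizer $\mathrm{Prox}^g_\eta(y)$ of $g(x)+\|x-y\|^2/(2\eta)$.

An algorithm *solves* an instance if its output satisfies $\operatorname{dist}(0,\partial F(\hat x))\le\varepsilon$ with probability at least $2/3$. The lower bounds use only *smooth least-squares instances*, which satisfy Assumption 1 with $\sigma_i=1$, $b_i=0$ and $x_0=0$. They concern two classes of algorithms.

**Definition 1 ($B$-bit vector machine).** A randomized controller with unlimited computing power operates on any number of registers. Each register holds $d$ fixed-point numbers of $B$ bits. The controller may adaptively

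1. load a row $a_i$, or a vector of its own choice, into a register;
2. apply any function to the registers coordinate by coordinate;
3. obtain the inner product of two registers;
4. obtain $g(x)$ and write $\nabla g(x)$ into a register, where $x$ is a register.

Stored entries and values of $g$ are rounded individually to $B$ bits. The output is a register.

SVRG, VR-SGD, SAGA, Katyusha, SPIDER, AdaGrad, L-BFGS and the smooth version of Algorithm 1 below all use only these instructions.

**Definition 2 (Sampling algorithm with $M$ bits).** Rows are read in an order that depends only on the algorithm's random string. Between reads, the algorithm may compute without restriction and make exact oracle calls. Apart from its random string and a counter of reads, it carries at most $M$ bits into each read.

This covers uniform sampling, shuffling, full passes and any fixed mixture of them. In both models, budgets are worst-case bounds over runs.

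### 2.2 Related Work

Low-rank Hessian approximations were used as control variates by Gower, Le Roux and Bach [11]. For convex quadratics, SVRG has been combined with low-rank preconditioning and deflation [12], [13]. Leading eigenspaces have also been exploited in full-gradient methods [14], [15]. Evaluating different terms at different frequencies is the idea of gradient sliding [16]. Our algorithm combines these ideas with SARAH and with Liberty's sketch [17]. Other speedups are possible under assumptions that we do not make, such as near-convexity or separability of $g$.

For convex sums, Woodworth and Srebro [9] gave tight oracle bounds, and Arjevani and Shamir [10] treated linear predictors for oblivious dual methods. Matrix-vector lower bounds for linear systems appear in [23], and memory lower bounds for convex optimization in [24].

Our hard regularizer adapts the hidden chain of Carmon et al. [19] and the gating functions of Arjevani et al. [20]. A weak signal spread over all components is also the theme of [8]. The operation bound uses a communication inequality of Hadar et al. [21]. The storage bound uses the union over memory states introduced by Borodin and Cook [22].

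## 3 Variance Reduction with a Spectral Snapshot

### 3.1 The Snapshot

Put

$$
H=\frac1n\sum_i\sigma_ia_ia_i^T,\qquad \bar H=\frac1n\sum_ia_ia_i^T,\qquad \bar b=\frac1n\sum_ib_ia_i,
$$

so that $\nabla f(x)=Hx-\bar b$. Since $\operatorname{tr}\bar H\le1$, only a few directions can produce large variance. The snapshot records the action of $H$ on those directions.

**Lemma 1 (Decomposition).** Let $1\le k\le\min\{n,d\}$. With two passes, $O(nk)$ vector operations and $O(k)$ stored vectors, one can compute $\bar b$, an orthogonal projector $\Pi$ of corank at most $k$, and a decomposition

$$
H=\sum_{j}\lambda_ju_ju_j^T+E,\qquad E=\Pi H\Pi .
$$

There are at most $2k$ vectors $u_j$, they are orthonormal, and

$$
\sum_j|\lambda_j|\le2,\qquad \Pi\bar H\Pi\preceq\frac2kI,\qquad \|E\|\le\frac2k .
$$

The projector is stored through a basis of its kernel, and $E$ is never formed. If $k=d$ we take $\Pi=0$.

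### 3.2 The Algorithm

Applying the low-rank part at every step would cost $k$ operations. We instead refresh direction $u_j$ with frequency about $|\lambda_j|$, which costs $O(1)$ per step on average. As in VR-SGD, the iterate is never reset, and smooth and non-smooth regularizers have separate update rules.

**Algorithm 1.**

*Input:* rank $k$ and number of steps $T$.

*Initialize:* compute the decomposition of Lemma 1, discarding zero eigenvalues. Set $\eta=1/12$, $m=k\lceil\sqrt{n/k}\,\rceil$ and $m_j=\lceil1/|\lambda_j|\rceil$.

For $t=0,\dots,T-1$:

1. For each $j$ such that $m_j$ divides $t$, set $\alpha_j=u_j^Tx_t$ and update the stored sum $\sum_j\lambda_j\alpha_ju_j$.
2. If $m$ divides $t$, compute $e=Ex_t$ by a full pass. Otherwise, if $k$ divides $t$, draw a multiset $I$ of $m$ independent uniform indices and set
$$e\leftarrow e+\frac1m\,\Pi\sum_{i\in I}\sigma_ia_ia_i^T\,\Pi(x_t-x_{t-k}).$$
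If $\Pi=0$, skip this step and keep $e=0$.
3. Set $\widetilde\nabla_t=\sum_j\lambda_j\alpha_ju_j+e-\bar b$.
4. Under Assumption 1, set $x_{t+1}=x_t-\eta[\widetilde\nabla_t+\nabla g(x_t)]$. Under Assumption 2, set $x_{t+1}=\mathrm{Prox}^g_\eta(x_t-\eta\widetilde\nabla_t)$.

*Output:* a uniformly random $\hat x$ among $x_1,\dots,x_T$.

### 3.3 Extension to Other Losses

The same projector gives a weaker speedup for non-quadratic losses, such as the sigmoid loss used in [1]. The method is Nesterov's weighted coordinate descent [18] in the snapshot basis.

**Proposition 1.** Let $F(x)=\frac1n\sum_i\phi_i(a_i^Tx)+\frac\lambda2\|x\|^2$, where each $\phi_i'$ is $1$-Lipschitz. Suppose $k=\lceil\sqrt K\rceil\le\min\{n,d\}$ and $0\le\lambda\le1/k$. Then the problem can be solved with an expected $O(n\sqrt K)$ vector operations and $O(nK)$ scalar operations.

## 4 Algorithm Analysis

All proofs are in the appendices.

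### 4.1 Convergence Properties

**Lemma 2 (Variance bound).** The iterates of Algorithm 1 satisfy

$$
\sum_{t<T}\mathbb E\|\widetilde\nabla_t-\nabla f(x_t)\|^2\le20\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2 .
$$

**Theorem 1 (Convergence).** Under either assumption,

$$
\mathbb E\operatorname{dist}(0,\partial F(\hat x))^2\le\frac{343\,\Delta}{T}.
$$

By Markov's inequality, $T=\lceil1029K\rceil$ steps solve the problem.

### 4.2 Complexity Analysis

**Theorem 2 (Upper bounds).** Algorithm 1 solves Problem (1) with $O(k)$ stored vectors, $O(K)$ oracle calls, $O(1+K/\sqrt{nk})$ passes and $O(nk+\sqrt{n/k}\,K)$ vector operations. For $k=\min\{n,d,\lceil(K^2/n)^{1/3}\rceil\}$, the number of vector operations is

$$
O\Big(n+K+\min\big\{(nK)^{2/3},\,nd\big\}\Big).
$$

### 4.3 Lower Bounds

**Theorem 3 (Operations).** Let $n\ge C$, $K\ge C\sqrt n$ and $d\ge C\log n$. Suppose a $B$-bit vector machine solves every smooth least-squares instance with at most $N$ inner products and oracle calls in total. Then

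$$
N\ge\frac{c}{B+\log d}\,\min\Big\{(nK)^{2/3},\ n^2,\ \frac{nd}{\log n}\Big\}.
$$

For $K\ge n^2$ the upper bound is $O(K)$. In high dimension, $\Omega(K)$ oracle calls are needed even when $f=0$ [19].

**Theorem 4 (Storage).** Let $n\ge d\ge C\log(nQ)$, $1\le k\le cd$ and $K\ge C\sqrt{nk}$. Suppose a sampling algorithm with $kd$ bits and at most $Q\geq2$ oracle calls solves every smooth least-squares instance. Then its number of passes is at least

$$
c\,\min\Big\{\frac{K}{\sqrt{nk}},\ \frac{d}{\log(nQ)}\Big\}.
$$

Both proofs use a regularizer built from a chain of links. Opening a link requires approximating one column of a hidden matrix $V$. Until then, that column can be learned only from a weak correlation between two blocks of features. If $V$ has $h$ columns, the gap $\Delta$ pays for about $K/\sqrt{nh}$ links.

Learning one column costs about $n$ bits of communication between the blocks. Taking as many links as columns gives $h\approx(K^2/n)^{1/3}$ and Theorem 3. If instead $h$ is a large multiple of $k$, most columns cannot be remembered, so most links cost a constant fraction of a pass. This gives Theorem 4.

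## 5 Conclusions

For least squares with a general non-convex regularizer, the term $\sqrt nK$ of black-box variance reduction can be replaced by $(nK)^{2/3}$, and storing $k$ vectors divides the number of passes by $\sqrt k$. Neither exponent can be improved in the models considered.

Three questions remain open. We have no matching bounds for non-quadratic losses. Theorem 4 does not cover adaptively chosen rows. Theorem 3 does not cover instructions that mix coordinates in other ways, such as fast matrix multiplication.

## References

[1] F. Shang, K. Zhou, H. Liu, J. Cheng, I. W. Tsang, L. Zhang, D. Tao, L. Jiao. VR-SGD: A simple stochastic variance reduction method for machine learning. arXiv:1802.09932.

[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[3] Z. Allen-Zhu, E. Hazan. Variance reduction for faster non-convex optimization. ICML, 2016. S. Reddi et al. Stochastic variance reduction for nonconvex optimization. ICML, 2016.

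[4] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[6] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[7] Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. NeurIPS, 2019.

[8] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[9] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[10] Y. Arjevani, O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333.

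[11] R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian. AISTATS, 2018.

[12] A. Gonen, F. Orabona, S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. ICML, 2016.

[13] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. Woodruff. Spectrum approximation beyond fast matrix multiplication. ITCS, 2018.

[14] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[15] N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. ICML, 2024.

[16] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[17] E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.

[18] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.

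[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[20] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[21] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[22] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput., 1982.

[23] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[24] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022. M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

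[25] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[26] K. Ball. An elementary introduction to modern convex geometry. Flavors of Geometry, 1997.

## Appendix A: Proofs of the Upper Bounds

**Proof of Lemma 1.** In one pass, Frequent Directions [17] computes a matrix $S$ with at most $k$ rows such that

$$0\preceq\bar H-S^TS\preceq\frac2k(\operatorname{tr}\bar H)I.$$

It recombines its $k$ rows once every $k/2$ insertions, so it uses $O(nk)$ vector operations.

Let $U$ be an orthonormal basis of the row space of $S$, and let $\Pi=I-UU^T$. Then $\Pi\bar H\Pi\preceq(2/k)I$. Since $-\bar H\preceq H\preceq\bar H$, also $\|E\|\le2/k$.

A second pass computes $HU$ and $\bar b$. The matrix

$$H-E=UU^TH+HUU^T-U(U^THU)U^T$$

has its range in the span of $U$ and $HU$. It can therefore be diagonalized with $O(k^2)$ vector operations and one eigenproblem of order at most $2k$. Both $H$ and $E$ have nuclear norm at most one, so $\sum_j|\lambda_j|\le2$. ∎

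**Proof of Lemma 2.** Write $\delta_t=x_{t+1}-x_t$ and $\mathcal D=\sum_{t<T}\mathbb E\|\delta_t\|^2$. For every integer $l\ge1$, Cauchy–Schwarz gives

$$
\sum_{t<T}\|x_t-x_{l\lfloor t/l\rfloor}\|^2\le(l-1)^2\sum_{t<T}\|\delta_t\|^2.\tag{2}
$$

The same holds for each scalar sequence $u_j^Tx_t$. With $t_j=m_j\lfloor t/m_j\rfloor$ and $t'=k\lfloor t/k\rfloor$, the error at step $t$ is

$$
\widetilde\nabla_t-\nabla f(x_t)=\sum_j\lambda_ju_ju_j^T(x_{t_j}-x_t)+E(x_{t'}-x_t)+(e-Ex_{t'}).
$$

We bound the sum over $t$ of the expected squared norm of each term.

The first contributes at most $\mathcal D$, by (2), orthonormality and $|\lambda_j|(m_j-1)\le1$. The second contributes at most $4\mathcal D$, by (2) and $\|E\|\le2/k$.

The third is zero at multiples of $m$ and is a martingale in between. For $w=x_t-x_{t-k}$, its increment has conditional second moment at most

$$
\frac1m w^T\Pi\bar H\Pi w\le\frac{2}{mk}\|w\|^2\le\frac2m\sum_{l=t-k}^{t-1}\|\delta_l\|^2 .
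$$

Each increment affects at most $m$ steps, so this term contributes at most $2\mathcal D$. Minkowski's inequality gives the constant $(1+2+\sqrt2)^2<20$. ∎

**Proof of Theorem 1.** Let $\xi_t=\widetilde\nabla_t-\nabla f(x_t)$. Both update rules satisfy

$$
F(x_{t+1})\le F(x_t)-\langle\xi_t,\delta_t\rangle-\tfrac{11}{2}\|\delta_t\|^2.\tag{3}
$$

For the proximal rule, compare $x_{t+1}$ with $x_t$ in the proximal problem and use the $1$-smoothness of $f$. For the gradient rule, use the $2$-smoothness of $F$ and $\nabla F(x_t)=-12\delta_t-\xi_t$.

Lemma 2 gives $\sum_t\mathbb E|\langle\xi_t,\delta_t\rangle|\le4.5\,\mathcal D$. Summing (3) therefore yields $\mathcal D\le\Delta$.

For the proximal rule, $\nabla f(x_{t+1})-\widetilde\nabla_t-12\delta_t\in\partial F(x_{t+1})$. For the gradient rule, $\|\nabla F(x_{t+1})\|\le\|\nabla F(x_t)\|+2\|\delta_t\|$. In both cases,

$$\operatorname{dist}(0,\partial F(x_{t+1}))\le14\|\delta_t\|+\|\xi_t\|.$$

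The expected squares sum to at most $18.5^2\,\mathcal D\le343\Delta$. ∎

**Proof of Theorem 2.** We have $\sqrt{nk}\le m\le2\sqrt{nk}$. An epoch of $m$ steps reads at most $n+m^2/k\le5n$ rows, and there are $\lceil T/m\rceil$ epochs. Each of these reads costs $O(1)$ vector operations.

The projector is applied twice every $k$ steps, at cost $O(k)$ each time. Step 1 makes at most $\sum_j(1+T/m_j)\le2k+2T$ refreshes. Adding the setup gives the first claim.

When $k=d$, Step 2 is skipped and the cost is $O(nd+K)$. Substituting the stated $k$ gives the second claim. ∎

**Proof of Proposition 1.** Let $\Pi_0=\Pi$ and $L_0=3/k$. For each column $U_j$ of $U$, let $\Pi_j=U_jU_j^T$ and $L_j=U_j^T\bar HU_j+1/k$. Then $F$ is $L_j$-smooth along the range of $\Pi_j$, and $\sum_{j\geq0}L_j\le5$.

With probability $L_j/5$, subtract $\Pi_j\nabla F(x)/L_j$ from $x$. With the remaining probability, do nothing. The expected decrease is at least $\|\nabla F(x)\|^2/10$, so a random one of the first $\lceil30K\rceil$ iterates suffices.

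Store $U^Tx$, $\Pi x$, and all numbers $a_i^TU_j$ and $a_i^Tx$. A step with $j\ge1$ then costs $O(n)$ scalar operations. A step with $j=0$ costs $O(n)$ vector operations and has probability $O(1/k)$. The expected total is $O(nk+nK/k)$ vector operations and $O(nK)$ scalar operations. ∎

## Appendix B: The Hard Instances

In the remaining appendices, $T$ denotes the number of links.

### B.1 The Chain

Write $x=(z,s,y)$ with $z\in\mathbb R^h$, $s\in\mathbb R^p$ and $y=(y_1,\dots,y_T)\in(\mathbb R^q)^T$. The construction has three kinds of parameters:

- a $p\times h$ matrix $V$ with orthonormal columns $v_1,\dots,v_h$;
- unit *keys* $w_1,\dots,w_T\in\mathbb R^q$;
- *addresses* $j_1,\dots,j_T\in[h]$.

Put $r_t=\|y_t-w_t\|$. Fix $C^\infty$ functions on $\mathbb R$, each with compactly supported derivative, as follows.

- $\theta$ is non-increasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1,\infty)$.
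- $\kappa(r)=1-\theta(8r-1)$, $\ \beta(r)=1-\theta(8r-2)$, and $\chi(r)=\theta(4r-1)$.
- $A\ge0$ is non-increasing and constant near $0$, with $A'\le-2$ on $[3/8,2]$.
- $\psi\ge0$ is non-increasing, constant near $0$ and zero on $[1/2,\infty)$, with $\psi'\le-1$ on $[1/8,3/8]$.
- $\zeta$ satisfies $0\le\zeta'\le1$, with $\zeta'=1$ on $[-19,21]$.

Define

$$
\omega_t=\theta\Big(\sum_{l<t}\kappa(r_l)\Big)\beta(r_t),\qquad
W=\sum_{t=1}^T\omega_t\Big[\zeta(z_{j_t})+\chi(\|s-v_{j_t}\|)\,A(r_t)\Big].
$$

The gate $\omega_t$ vanishes, together with all its derivatives, unless

$$
r_t>1/4\quad\text{and}\quad r_l<1/4\ \text{ for all }l<t.\tag{4}
$$

At most one $t$ satisfies (4) at any point.

Let $S_t=\sum_{l<t}\kappa(r_l)$. Its Hessian is block diagonal with bounded blocks. Since $\kappa\ge0$, we have $(\kappa')^2\le2\|\kappa''\|_\infty\kappa$, and hence $\|\nabla S_t\|^2\le CS_t$. The derivatives of $\theta$ vanish when $S_t\ge1$. It follows that $|W|$, $\|\nabla W\|$ and $\|\nabla^2W\|$ are bounded by an absolute constant $C_0$.

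Write $\xi=(z,s)$, and let $Z$ be a symmetric matrix with $\|Z\|\le0.01$. Set

$$
\Gamma(x)=\|z\|^2+\tfrac12\|s\|^2+\tfrac12\|y\|^2-W-(C_0+2)\sum_t\psi(r_t),
$$

$$
\Phi(x)=\Gamma(x)-\langle s,Vz\rangle+\tfrac12\xi^TZ\xi .
$$

**Lemma 3 (Geometry).** There is an absolute constant $C_1$ such that $\|\nabla^2\Gamma\|\le C_1$ and $\Phi(0)-\inf\Phi\le C_1T$. If $\|\nabla\Phi(x)\|\le1/20$, then $r_t\le1/8$ for every $t$.

*Proof.* The Hessian bound follows from the bound on $W$ and the block structure of the last sum. The quadratic part of $\Phi$ in $\xi$ has Hessian $J+Z$, where

$$
J=\begin{pmatrix}2I&-V^T\\-V&I\end{pmatrix}\succeq\frac{3-\sqrt5}{2}I\succeq0.38\,I .
$$

So the quadratic terms of $\Phi$ are non-negative. The other terms are $O(T)$ in absolute value, which bounds the gap.

Now suppose $\|\nabla\Phi(x)\|\le1/20$, and let $t$ be the first index with $r_t>1/8$. Put $\nu=(y_t-w_t)/r_t$, so that $\langle y_t,\nu\rangle\ge r_t-1$.

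If $r_t<3/8$, then

$$\langle\nabla_{y_t}\Phi,\nu\rangle\ge-1-C_0+(C_0+2)=1,$$

which is impossible.

If $r_t\ge3/8$, then $\omega_t=1$ and $\nabla\omega_t=0$, and the other gates do not contribute. Let $j=j_t$, $\xi_0=(e_j,v_j)$ and $D=\|\xi-\xi_0\|$, where $e_j$ is the $j$-th basis vector. Since $J\xi_0=(e_j,0)$,

$$
\begin{aligned}
\langle\nabla_\xi\Phi,\xi-\xi_0\rangle={}&(\xi-\xi_0)^T(J+Z)(\xi-\xi_0)+\langle Z\xi_0,\xi-\xi_0\rangle\\
&+(1-\zeta'(z_j))(z_j-1)-A(r_t)\,\chi'(\|s-v_j\|)\,\|s-v_j\| .
\end{aligned}
$$

The four terms are at least $0.37D^2$, $-0.015D$, $-D^2/20$ and $0$, respectively. The left side is at most $0.05D$, so $D<1/4$.

Hence $\chi(\|s-v_j\|)=1$, and

$$\langle\nabla_{y_t}\Phi,\nu\rangle\ge r_t-1-A'(r_t)\ge1 .$$

This is again impossible. ∎

### B.2 What the Oracle Reveals

We say that a query $x$ to $\Gamma$

- *hits* column $j$ if $\|s-v_j\|<1/2$;
- *reaches* link $t$ if $r_t<1/2$;
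- *opens* link $t$ if it hits $j_t$ and $r_l<1/4$ for all $l<t$.

The definitions and (4) give three facts about the answer $(\Gamma(x),\nabla\Gamma(x))$.

**(a)** If $x$ does not hit $j$, the answer is unchanged when $\chi(\|s-v_j\|)$ is replaced by $0$. This removes $v_j$ from the formula.

**(b)** If $x$ neither reaches nor opens $t$, the answer is unchanged when $\kappa(r_t),\beta(r_t),\psi(r_t),A(r_t)$ are replaced by $1,1,0,0$. This removes $w_t$.

**(c)** If $t\ge2$ and $x$ does not reach $t-1$, the answer is unchanged when the $t$-th summand of $W$ is deleted. This removes $j_t$.

From now on, $p\ge2h$, the matrix $V$ is Haar distributed, and the keys are uniform. The keys are independent of one another and of all other random choices.

**Lemma 4 (Guessing).** Consider a procedure that makes at most $Q$ queries to $\Gamma$.

(i) Suppose it has no other access to the keys. Except with probability $TQe^{-3q/8}$, every link that it reaches was opened by an earlier query.

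(ii) Suppose its other information is independent of $V$. Then it hits at least $u$ distinct columns with probability at most $(hQe^{-3p/16})^u$.

*Proof.* Let $v$ be uniform on the unit sphere of a $D$-dimensional subspace. For fixed $s$, the inequality $\|s-v\|<1/2$ implies $\langle v,s/\|s\|\rangle>\sqrt3/2$. The cap bound $\Pr(\langle v,\nu\rangle\ge a)\le e^{-Da^2/2}$ for unit $\nu$ [26] shows that this has probability at most $e^{-3D/8}$.

For (i), fix $t$ and run the procedure with the modified oracle of (b). This run is independent of $w_t$. It agrees with the true run up to the asking of the first query that reaches or opens $t$. A union bound over its queries and over $t$ proves the claim.

For (ii), list the first $u$ columns hit, together with the times of their first hits. There are at most $(hQ)^u$ lists. For a fixed list, simulate the run using in each answer only the columns that the list says have been hit so far. By (a), the simulation is correct whenever the list is correct.

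Each designated query in the simulation depends on $V$ only through the earlier listed columns. Given those, the next column is uniform on a sphere in a subspace of dimension at least $p/2$. So each list is correct with probability at most $e^{-3pu/16}$. ∎

### B.3 The Data

Let $\rho=C_2\sqrt{p/n}$, where $C_2\geq1$ is fixed below. Given $V$, draw independent jointly Gaussian pairs $(X_i,Y_i)\in\mathbb R^h\times\mathbb R^p$ with standard marginals and $\mathbb E\,Y_iX_i^T=\rho V$. Set

$$
a_i=\Big(\frac{\operatorname{sign}X_i}{\sqrt{2h}},\ -\frac{Y_i}{2\sqrt p},\ 0\Big),\qquad
\mu=\frac{\rho}{2\sqrt{\pi hp}}=\frac{C_2}{2\sqrt{\pi nh}} .
$$

Since $\mathbb E\,Y_i(\operatorname{sign}X_i)^T=\rho\sqrt{2/\pi}\,V$, we have

$$
f(x)=\frac{\|z\|^2}{4h}+\frac{\|s\|^2}{8p}-\mu\langle s,Vz\rangle+\frac\mu2\,\xi^TZ\xi ,
$$

where $\mu Z$ is the $\xi$-block of $H-\mathbb E[H\mid V]$. Let $R=20\varepsilon/\mu$ and define

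$$
g(x)=\mu R^2\,\Gamma(x/R)-\frac{\|z\|^2}{4h}-\frac{\|s\|^2}{8p}.
$$

Then $F(x)=\mu R^2\Phi(x/R)$, and a query to $g$ at $x$ is equivalent to a query to $\Gamma$ at $x/R$.

For a budget of $Q$ queries, we require

$$
\begin{gathered}
\max\{2h,\,C\log(nQ)\}\le p\le\frac{n}{4C_2^2},\qquad q=\lceil C\log(nQ)\rceil,\\
T\le\min\Big\{n,\frac{cK}{\sqrt{nh}}\Big\},\qquad h+p+Tq\le d .
\end{gathered}\tag{5}
$$

In particular $\rho\le1/2$. Neither $f$ nor $g$ depends on any remaining coordinates.

**Lemma 5 (Reduction).** Assume (5), and count the output as a final query. If an algorithm solves every smooth least-squares instance, then with probability at least $0.58$ it reaches every link, and opens each link before first reaching it.

*Proof.* For $n$ independent copies of a subgaussian vector in dimension $D\le n$, the empirical second moment is within $C\sqrt{D/n}$ of its mean with probability $0.99$ [25, Theorem 5.39 and Remark 5.40]. Here $C$ depends only on the subgaussian norm.

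Apply this to $\operatorname{sign}X_i$ and to $(\operatorname{sign}X_i,Y_i)$, whose subgaussian norms are bounded by an absolute constant. The $zz$, $zs$ and $ss$ blocks of $\mu Z$ then have norms at most

$$
\frac Ch\sqrt{\frac hn},\qquad\frac{C}{\sqrt{hp}}\sqrt{\frac pn},\qquad\frac Cp\sqrt{\frac pn}.
$$

Each is at most $C/\sqrt{nh}$, with $C$ independent of $C_2$. Fix $C_2$ large enough that $\|Z\|\le0.01$.

With probability at least $1-ne^{-p/8}$, all $\|Y_i\|^2$ are at most $2p$, so all $\|a_i\|\le1$. For large $n$ we have $\|\nabla^2g\|\le\mu C_1+1/2\le1$. When $\|Z\|\le0.01$, Lemma 3 and (5) give

$$F(0)-\inf F\le400\,C_1T\varepsilon^2/\mu\le\Delta .$$

Thus the instance is admissible with probability at least $0.95$. On other inputs, we halt the algorithm when it exhausts its budget.

A correct output satisfies $\|\nabla\Phi(\hat x/R)\|\le1/20$, so it reaches every link by Lemma 3. The exceptional probability in Lemma 4(i) is at most $0.05$. Finally, $\frac23\cdot0.95-0.05>0.58$. ∎

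We write $P$ for the law of this experiment. We write $\bar P$ for its law when the $X_i$ and $Y_i$ are independent standard Gaussian vectors and $g$ is unchanged. Under $\bar P$ the data are independent of $V$.

## Appendix C: Proof of Theorem 3

We use the following result.

**Fact** (Hadar, Liu, Polyanskiy and Shayevitz [21]). Alice and Bob hold the two sides of any number of independent standard Gaussian pairs with correlation $\rho$. They run an interactive protocol with common randomness and exchange at most $b$ bits. Compare the joint law of the transcript, the common randomness and Bob's input with its law when the two inputs are independent. The relative entropy of the first law with respect to the second is at most $\rho^2b$.

We may assume $N\le n^2$, so take $Q=n^2+1$. Choose

$$
h=T=\Big\lfloor c\min\Big\{(K^2/n)^{1/3},\,n,\,\frac d{\log n}\Big\}\Big\rfloor,\qquad p=2h+\lceil C\log n\rceil,\qquad j_t=t .
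$$

With suitable constants, $h\geq1$, condition (5) holds, and $hQ\le e^{p/16}$.

Let $\mathcal U$ be the event that all columns are hit. Lemmas 5 and 4(ii) give

$$
P(\mathcal U)\ge\tfrac12,\qquad\bar P(\mathcal U)\le e^{-hp/8}.\tag{6}
$$

Fix $V$ and the keys, and let both players know them. We simulate the machine by a protocol.

Alice holds the $X_i$ and the $z$-coordinates of every register. Bob holds the $Y_i$ and all other coordinates. Both run the controller using common randomness. Loads and coordinatewise operations need no communication. For an inner product, the players exchange their two partial sums, which have $O(B+\log d)$ bits.

For an oracle call, Bob finds the index $t$ satisfying (4), if there is one, and sends $j_t$. Alice returns $z_{j_t}$ and $\|z\|^2$. Bob can now compute his part of the gradient, the gradient coordinate belonging to $z_{j_t}$, and the value of $g$. He sends the last two after rounding. Alice's other gradient coordinates are $(2\mu-\frac1{2h})z_j$, which she computes herself.

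The simulation is exact and uses $O(N(B+\log d))$ bits. The coordinates of $(X_i,V^TY_i)$ are independent pairs with correlation $\rho$. The remaining part of $Y_i$ is independent of these pairs and may be included in the common randomness. Bob can decide whether $\mathcal U$ occurred.

Apply the Fact, then average over $V$ and the keys. Data processing and convexity of relative entropy give

$$
P(\mathcal U)\log\frac1{\bar P(\mathcal U)}-\log2\le C\rho^2N(B+\log d).
$$

By (6), the left side is at least $hp/16-\log 2\geq hp/32$. Since $\rho^2=C_2^2p/n$, we obtain $N(B+\log d)\ge c\,nh$. Substituting $h$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Let $p=\lfloor c_0d\rfloor$ for a small absolute constant $c_0$. Let $h=\Theta(k)$ be a multiple of $8$ with $kd\le hp/512$. Put

$$
T=\Big\lfloor c\min\Big\{\frac K{\sqrt{nh}},\frac d{\log(nQ)}\Big\}\Big\rfloor .
$$

With suitable constants, $T\ge2$, condition (5) holds, and $h^{T+1}Q\le e^{p/16}$. Here we have increased $Q$ by one to count the output. Draw the addresses independently and uniformly from $[h]$.

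Split the reads into consecutive blocks of length $\lfloor\delta n\rfloor$, where $\delta=1/(256C_2^2)$. Assign each query to the block of the preceding read, and initial queries to the first block. We may assume that there are at most $T$ blocks, since otherwise the claim already holds.

**Step 1: Few columns are accessible in any block.** Fix the algorithm's random string, and hence its reading order. For a block $b$ and a memory state $\tau$, run that block from state $\tau$ once for each of the $h^T$ address sequences. Stop each run after $Q$ queries. Let $U(b,\tau)$ be the set of columns hit in at least one of these runs. This set does not depend on the actual addresses.

Together the runs make at most $h^TQ$ queries. By Lemma 4(ii),

$$
\bar P\big(|U(b,\tau)|\ge h/8\big)\le\big(h^{T+1}Qe^{-3p/16}\big)^{h/8}\le e^{-hp/64}.
$$

The event involves at most $\delta n$ fixed rows. Given $V$, it therefore involves at most $\delta nh$ correlated scalar pairs. For one pair, the likelihood ratio has second moment $(1-\rho^2)^{-1}\le e^{2\rho^2}$ under independence. Cauchy–Schwarz gives

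$$
P\big(|U(b,\tau)|\ge h/8\big)\le\exp\big(\rho^2\delta nh-hp/128\big)=e^{-hp/256}.
$$

Take a union bound over the at most $T2^{kd}$ pairs $(b,\tau)$. With probability at least $0.95$,

$$
|U(b,\tau)|<h/8\quad\text{for all }b\text{ and }\tau.\tag{7}
$$

**Step 2: Most addresses are inaccessible when revealed.** For $t\ge2$, let $b_t$ be the block in which link $t-1$ is first reached, and let $\tau_t$ be the state at the start of that block. Call $t$ *easy* if this block exists, $|U(b_t,\tau_t)|<h/8$, and $j_t\in U(b_t,\tau_t)$.

By fact (c), the run up to the asking of that query does not depend on $j_t$. Thus $j_t$ is independent of $U(b_t,\tau_t)$, and $t$ is easy with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at most $(T-1)/2$ indices are easy.

**Step 3: Counting blocks.** Since $0.58-0.05-0.25>0$, some run satisfies the conclusion of Lemma 5, property (7), and the conclusion of Step 2. Consider such a run and an index $t\geq2$ that is not easy.

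Link $t$ cannot be opened before block $b_t$, because opening it requires reaching link $t-1$. It cannot be opened during block $b_t$, because $j_t\notin U(b_t,\tau_t)$. So link $t$ is first reached in a strictly later block than link $t-1$.

For every $t\geq2$, link $t$ is first reached after link $t-1$. The run therefore has at least $1+(T-1)/2$ blocks, and it reads at least $\lfloor\delta n\rfloor(T-1)/2$ rows. Since $h=\Theta(k)$, this proves the theorem. ∎
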